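# Myopic Self-Play with Full Backups Explores a Constant Fraction of a Random Game Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for two players who both learn a deterministic zero-sum game by myopic adaptive real-time dynamic programming. Consider a complete $b$-ary tree with $n$ independent uniform leaf costs, and suppose that estimates are fully backed up after each play and ties are broken locally. With high probability the players need $\Theta(n)$ plays, even to certify a small fixed accuracy, for which $O(\sqrt n)$ non-myopic plays suffice. For the exact solution and $b\ge5$, the bound holds under every non-anticipating tie-breaking rule. We also construct games that require $n/5$ plays under every backup schedule and tie-breaking rule, although alpha-beta solves them with $O(\sqrt n\log n)$ leaves in any move order.

**Keywords.** *reinforcement learning, self-play, random game trees, lower bounds*

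## 1 Introduction

A learner is myopic if it always takes an action that is best according to its current estimates. Szepesvári [11] proved that, under the minimax criterion, myopic adaptive real-time dynamic programming (MARTDP) with optimistic initial estimates acts optimally after finitely many steps. He noted that the same holds when both players of a deterministic zero-sum game use the algorithm, and reported that myopic selection converged fastest in experiments on Tic-Tac-Toe. This suggests a quantitative strengthening: that in self-play myopia costs little in speed.

In this paper we show that the strengthening is false. On the random game trees of Pearl [8, 9], myopic self-play with full backups and local tie-breaking is within a constant factor of exhaustive enumeration. On binary trees with $n$ leaves it needs $\Theta(n)$ plays, whereas alpha-beta needs about $n^{0.694}$. The reason is that neither player's estimate can get far ahead of the other's. To lower the upper estimate at a position of the maximizer, all its moves must be examined, and likewise to raise the lower estimate at a position of the minimizer. When the two estimates must advance together, almost nothing is pruned away from the leaves.

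Section 2 defines the algorithm and the random game. Section 3 states and proves three lower bounds and compares them with earlier work. Section 4 draws consequences, one of which is that additional backups can make self-play exponentially slower.

## 2 Background

A *game* is a finite rooted tree whose inner nodes belong alternately to the minimizer (min nodes) and the maximizer (max nodes). Each leaf $z$ has a cost $w(z)\in[0,1]$, unknown until it is reached. The minimax value of a node is $V(z)$. A *play* is a path from the root to a leaf, and a move from $z$ to $y$ is a *mistake* if $V(y)\neq V(z)$. Costs and estimates are discounted back to the root, so no discount factor appears.

Table 1 shows the algorithm of [11], run by both players in repeated trials as in [1]. The minimizer's estimates are $L$ and the maximizer's are $U$.

> 0. Set $L=0$ and $U=1$ at all nodes. At all times, $L$ at a max node is the largest $L$ of its children, and $U$ at a min node is the smallest $U$ of its children. (These are the action values.)
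>
> Repeat forever, starting at the root:
>
> 1. Refresh a set of nodes that includes the current node. Refreshing a min node sets its $L$ to the smallest $L$ of its children. Refreshing a max node sets its $U$ to the largest $U$ of its children.
> 2. At a min node, move to a child with smallest $L$. At a max node, move to a child with largest $U$.
> 3. On reaching a leaf $z$, set $L(z)=U(z)=w(z)$, optionally refresh further nodes, and return to the root.

**Table 1.** MARTDP in self-play.

Write $L_t,U_t$ for the estimates after $t$ plays. By induction, $L$ never decreases, $U$ never increases, and $L\le V\le U$. Moreover, for every child $y$ of $z$,
$$L(z)\le L(y)\ \text{ if $z$ is a min node},\qquad U(z)\ge U(y)\ \text{ if $z$ is a max node}.\tag{1}$$
We study
$$N(\varepsilon)=\min\{t:\ U_t(\mathrm{root})-L_t(\mathrm{root})\le\varepsilon\}.$$
At this time the estimates certify $\varepsilon$-optimal policies. Indeed, a minimizer who follows the smallest $U$ pays at most $U(\mathrm{root})$, and a maximizer who follows the largest $L$ receives at least $L(\mathrm{root})$.

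The number $N(0)$ is finite. The estimates are monotone and take finitely many values, so some play changes none of them. Along that play $L$ is nonincreasing, $U$ is nondecreasing, and $L=U$ at the leaf. If the costs are distinct and lie in $(0,1)$, no mistake occurs after play $N(0)$, because an estimate can equal $V(\mathrm{root})$ only on the path to the leaf with that cost.

**Backups.** Backups are *minimal* if only the current node is refreshed. They are *full* if after each play its nodes are refreshed from the leaf upwards. In the latter case $L_t$ and $U_t$ are the minimax values obtained by setting all unseen costs to $0$ and to $1$, respectively, and every move from $z$ to $y$ satisfies
$$[L(z),U(z)]\subseteq[L(y),U(y)].\tag{2}$$
This nesting property is familiar from [3, 5]. It shows that the first $N(0)$ plays end in distinct leaves. For distinct costs, all but one of them therefore contain a mistake.

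**The random game.** Fix $b\ge2$. The random game of height $d$ is the complete $b$-ary tree with $n=b^d$ independent costs, uniform on $(0,1)$. Leaves have height $0$, and the max nodes are those of odd height. (The other convention is symmetric.) Let $\xi\in(0,1)$ solve $\xi^b=1-\xi$, and put
$$R=\frac{\xi}{1-\xi}=\sum_{j<b}\xi^j,\qquad \lambda=b\xi^{b-1}=\frac bR>1,\qquad \varphi(x)=1-(1-x^b)^b .$$
The value of a node of height $2k$ has the $k$-fold iterate $\varphi^k$ as its distribution function. The increasing map $\varphi$ fixes $0,\xi,1$, with $\varphi'(\xi)=\lambda^2$ and $\varphi'(0)=\varphi'(1)=0$. It has no other fixed point, since $\varphi'(x)=b^2(x-x^{b+1})^{b-1}$ is unimodal. Hence for fixed $x\ne\xi$ the iterates $\varphi^k(x)$ tend to $0$ (if $x<\xi$) or to $1$ (if $x>\xi$), with error $O(4^{-k})$.

Players who need not be myopic can examine any leaf in one play. Two results of Pearl provide benchmarks for them.

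- Alpha-beta solves the random game with $R^{d+o(d)}$ leaves in expectation [9].
- Testing from left to right whether $V\ge x$ takes $\prod_{h<d}\sum_{j<b}x_h^j$ leaves in expectation, where $x_0=x$ and $x_{h+1}=1-x_h^b$ [8]. For fixed $x\neq\xi$ this is $O(b^{d/2})$. Thus, for small fixed $\varepsilon>0$, two tests at $\xi\pm\varepsilon/2$ certify accuracy $\varepsilon$ with probability tending to one, using $O(\sqrt n)$ plays in expectation.

**Tie-breaking.** A rule for breaking ties in Step 2 is *non-anticipating* if it uses only past observations and random numbers independent of the costs. It is *local* if the choice at $z$ is a fixed function of the height of $z$, of what happened at and below $z$ in earlier plays through $z$, and of independent uniform random numbers attached to $z$. Choosing the leftmost move, a random move, or the least tried move are local rules.

Under a local rule with full or minimal backups, the plays through $z$ form an initial segment of the *isolated run* of $z$, in which the algorithm runs forever with $z$ as the root. Isolated runs of nodes of equal height are independent and identically distributed.

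Under any non-anticipating rule, the costs may be generated as follows. Give each node $y$ of height 1 a *list* of $b$ independent uniform entries, and assign the next entry whenever a new leaf of $y$ is reached. With full backups, after $j\le b$ visits $L(y)$ is the largest of the first $j$ entries, and $U(y)=1$ until $j=b$.

## 3 Results

**Theorem 1 (Local tie-breaking).** *For each $b\ge2$ there are $\varepsilon_0,c_0>0$ with the following property. Consider the random game with full backups and any local tie-breaking rule. For every $\varepsilon\in[0,\varepsilon_0]$, the ratio $N(\varepsilon)/b^d$ converges in probability, as $d\to\infty$, to a constant that is at least $c_0$.*

**Theorem 2 (Arbitrary tie-breaking).** *For each $b\ge5$ there is $c_1>0$ such that, in the random game with full backups, $\Pr(N(0)\ge c_1b^d)\to1$ uniformly over all non-anticipating tie-breaking rules.*

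**Theorem 3 (Arbitrary backups).** *For infinitely many $n$ there is a game with $n$ leaves such that:*

*(i) however nodes are refreshed and ties are broken in Table 1, even with knowledge of the costs, at least $n/5$ of the first $N(1/4)$ plays contain a mistake that loses at least $1/4$;*

*(ii) alpha-beta solves the game with $O(\sqrt n\log n)$ leaves under every move ordering.*

The proofs track which of the two estimates crosses a threshold first. We begin with three lemmas that serve both Theorem 1 and Theorem 2. Backups are full until we turn to Theorem 3.

### Leads

Let $P=(\ell,u)$ with $0<\ell\le u<1$. In a given run we say that

- $L$ *leads* at $z$ for $P$ if, for all $t\ge1$, $U_t(z)\le u$ implies $L_{t-1}(z)\ge\ell$;
- $U$ *leads* at $z$ for $P$ if, for all $t\ge1$, $L_t(z)\ge\ell$ implies $U_{t-1}(z)\le u$.

A lead of $L$ persists when $\ell$ or $u$ is decreased, and a lead of $U$ persists when either is increased. If $V(z)>u$ then $L$ leads vacuously, and if $V(z)<\ell$ then $U$ does. Under a local rule, a lead in the isolated run of $z$ also holds at $z$ in the run of any larger tree.

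**Lemma 4.** *At a max node, $L$ leads if it leads at some child, and $U$ leads if it leads at all children. At a min node the same holds with $L$ and $U$ exchanged.*

*Proof.* By symmetry let $z$ be a max node. Suppose that $L$ leads at a child $y$ and $U_t(z)\le u$. Then $U_t(y)\le u$, so $L_{t-1}(z)\ge L_{t-1}(y)\ge\ell$.

Suppose that $U$ leads at all children, and let $t$ be the first time with $L_t(z)\ge\ell$. Play $t$ passed through a child $y$ with $L_t(y)\ge\ell$. The move to $y$ was myopic, so $U_{t-1}(z)=U_{t-1}(y)\le u$. ∎

**Lemma 5.** *Let $z$ have height 2.*

*(a) $L$ leads at $z$ if every child has an entry $\ge\ell$ among its first $b-1$ entries or has last entry $>u$. This event has probability $(1-\ell^{b-1}u)^b$.*

*(b) $U$ leads at $z$ if there are distinct children $y,y'$ and an index $j$ such that all entries of $y$ are $\le u$, the first $j$ entries of $y'$ are $<\ell$, and the $j$th entry of $y'$ exceeds the first $b-1$ entries of $y$.*

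*Proof.* In (a), $L$ leads at every child, and Lemma 4 applies. In (b), $L_t(z)\ge\ell$ requires a $(j+1)$st visit to $y'$ in some play $s\le t$. Myopia gives $L_{s-1}(y)\ge L_{s-1}(y')$, which exceeds the first $b-1$ entries of $y$. So all entries of $y$ had been seen, and $U_{s-1}(z)\le u$. ∎

Fix thresholds $\tau_h\in(0,1)$ for $h\ge h_0$, with $\tau_h\le\xi$ for odd $h$ and $\tau_h\ge\xi$ for even $h$. A max node of height $h>h_0$ is *good* if $U$ leads there for $(\tau_h,\tau_{h-1})$. A min node of height $h>h_0$ is *good* if $L$ leads there for $(\tau_{h-1},\tau_h)$.

**Lemma 6.** *Let $(\eta_h)$ be a fixed summable sequence. Suppose that for all $h_0<h\le d$ there are independent events, one for each node of height $h$, each having probability at least $1-\eta_h$ and implying that its node is good. Then there is $c>0$, depending only on $b$, $h_0$ and $(\eta_h)$, such that $\Pr(N(\varepsilon)\ge cb^d)\to1$ whenever $0\le\varepsilon\le\inf_h|\tau_h-\tau_{h-1}|$.*

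*Proof.* Consider the estimates after $N(\varepsilon)$ plays. A node of height $h$ has *passed* if $h$ is odd and $L\ge\tau_h$, or $h$ is even and $U\le\tau_h$. A node that has passed has been visited.

If a good max node has passed, then $U\le\tau_{h-1}$ there, so by (1) all its children have passed. The same holds for min nodes. The children of a good root have passed in any case. For instance, if a max root has not passed, then $U\le L+\varepsilon<\tau_d+\varepsilon\le\tau_{d-1}$ there.

Choose $H\ge h_0$ with $\sum_{h>H}\eta_h\le1/4$, and let $d>H$. Every node of height $H$ whose proper ancestors are all good has been visited. Let $Y_h$ be the fraction of nodes of height $h$ whose event fails, and let $Y=\sum_{H<h\le d}Y_h$. Then
$$N(\varepsilon)\ge(1-Y)\,b^{d-H}.$$
We have $EY\le1/4$, and the standard deviation of $Y$ is at most $\sum_{H<h\le d}\sqrt{\eta_hb^{h-d}}$, which tends to $0$. Chebyshev's inequality gives the claim with $c=b^{-H}/2$. ∎

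### Proof of Theorem 1

Fix a local rule. For the isolated run of a node of height $h$, put
$$q_h(P)=\Pr(U\text{ leads}),\qquad \bar q_h(P)=\Pr(L\text{ does not lead}).$$
Thus $q_0=\ell$ and $\bar q_0=u$. Both functions are nondecreasing in $P$. They are continuous, since a lead can change only when a threshold crosses one of the $b^h$ costs. For even $h$, Lemma 4 gives
$$q_{h+1}\ge q_h^b,\quad \bar q_{h+1}\le\bar q_h^{\,b},\qquad q_{h+2}\ge\varphi(q_h),\quad\bar q_{h+2}\le\varphi(\bar q_h).\tag{3}$$
One play can take both estimates across their thresholds, in which case neither leads. The next lemma bounds the probability of this uniformly in the height.

**Lemma 7.** *In an isolated run, $L$ and $U$ cannot both lead at the root for the same pair. Moreover, $q_h\le\bar q_h\le q_h+u-\ell$.*

*Proof.* Let $T$ be the first time at which $L_T\ge\ell$ or $U_T\le u$ at the root. It is finite because eventually $L=U$. If exactly one of the inequalities holds at $T$, the corresponding estimate leads and the other does not. If both hold, neither leads.

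By (2), each play $t\le T$ reaches a new leaf, whose cost $w$ is uniform given everything that precedes its observation. Taking minima and maxima commutes with thresholding. So, given the past and the leaf, the event $L_t\ge\ell$ depends only on whether $w\ge\ell$, and fails if $w<\ell$. Likewise $U_t\le u$ depends only on whether $w\le u$, and fails if $w>u$.

Call play $t\le T$ *decisive* if a cost in $[\ell,u]$ would make both events occur. This is determined before $w$ is seen. Every $w$ satisfies $w\ge\ell$ or $w\le u$, so a decisive play is play $T$, and there is at most one. The probability that neither estimate leads is therefore
$$(u-\ell)\sum_t\Pr(\text{play $t$ is decisive})\le u-\ell.\qquad∎$$

Choose $\delta>0$ so small that $\xi+\delta<1$, $(b+2)\delta<\xi$ and
$$\kappa:=b\big(\xi-(b+2)\delta\big)^{b-1}>1.$$
Let $B=[\xi-\delta/2,\xi]\times[\xi,\xi+\delta/2]$. Call $P\in B$ *balanced* if $q_h(P)\le\xi\le\bar q_h(P)$ for every even $h$. By Lemma 7, both numbers are then within $\delta$ of $\xi$.

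**Lemma 8.** *There is $C$, depending only on $b$, such that the following holds. Let $P=(\ell,u)$ and $P'=(\ell,u+\Delta)$ lie in $B$, with $\Delta>0$, and let $h$ be even.*

*(a) If $P$ is balanced, then $1-q_h(P')\le C\Delta^{-C}2^{-h}$.*

*(b) If $P'$ is balanced, then $\bar q_h(P)\le C\Delta^{-C}2^{-h}$.*

*Proof.* Call a node *split* if, in its isolated run, $L$ leads for $P$ and $U$ leads for $P'$. Let $s_k$ be the probability of this at height $k$.

Consider the following event at a node of height 2. The list of the first child consists of $b-1$ entries below $\ell/2$ followed by one in $(u,u+\Delta]$. Every other list begins with an entry in $(\ell/2,\ell)$ followed by one above $u$. On this event $V>u$, so $L$ leads for $P$, and $U$ leads for $P'$ by Lemma 5(b). Hence $s_2\ge c\Delta$, where $c>0$ depends only on $b$.

Put $x_k=q_k(P')$ for even $k$ and $x_k=1-\bar q_k(P)$ for odd $k$. By Lemma 4, a max node is split if $U$ leads for $P'$ at all its children and some child is split. A min node is split if $L$ leads for $P$ at all its children and some child is split. Thus
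$$s_{k+1}\ge x_k^b-(x_k-s_k)^b.$$
One of $P,P'$ is balanced. Monotonicity and (3) therefore give $x_k\ge\xi-\delta$ for even $k$, and $x_k\ge1-(\xi+\delta)^b\ge\xi-b\delta$ for odd $k$. Consequently
$$s_{k+1}\ge\kappa\min(s_k,2\delta),$$
and $s_k\ge2\delta$ for some even $k=O(1+\log(1/\Delta))$.

The events "split" and "$U$ leads for $P$" are disjoint by Lemma 7, and each implies that $U$ leads for $P'$. In case (a) this gives $q_k(P')\ge q_k(P)+2\delta\ge\xi+\delta$. Similarly, "split" and "$L$ leads for $P'$" are disjoint, and each implies that $L$ leads for $P$. In case (b) this gives $\bar q_k(P)\le\bar q_k(P')-2\delta\le\xi-\delta$.

Now iterate (3). Since $\varphi^j(\xi+\delta)$ and $\varphi^j(\xi-\delta)$ are within $O(4^{-j})$ of $1$ and $0$, the quantity to be bounded is $O(2^{k-h})$ for $h\ge k$. For $h<k$ this bound is trivial. Finally, $2^k\le C\Delta^{-C}$ for a suitable $C$. ∎

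We next find balanced pairs. Choose $\beta\in(0,\delta/4]$ with $(\xi-\delta/2)^{b-1}(\xi+2\beta)<\xi^b$. The unbalanced pairs form the two relatively open sets
$$\Omega_U=\{P\in B:q_h(P)>\xi\text{ for some even }h\},$$
$$\Omega_L=\{P\in B:\bar q_h(P)<\xi\text{ for some even }h\}.$$
By (3), each defining inequality persists at larger even heights. Since $q_h\le\bar q_h$, the two sets are disjoint.

Let $u\in[\xi,\xi+2\beta]$. Lemma 5(a) gives $\bar q_2(\xi-\delta/2,u)<\xi$, so $(\xi-\delta/2,u)\in\Omega_L$. On the other hand $(\xi,u)\notin\Omega_L$, because $q_0=\xi$ there and hence $\bar q_h\ge q_h\ge\xi$ for all even $h$. The segment between these two points is connected, so it contains a balanced pair.

For $h\ge1$ put $u_h=\xi+\beta+\beta/h$, and choose $\ell_h$ so that $(\ell_h,u_h)$ is balanced. Set $\tau_h=u_h$ for even $h$ and $\tau_h=\ell_h$ for odd $h$. For $h\ge2$ let $\Delta_h=u_{h-1}-u_h\ge\beta/h^2$.

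- For even $h$, goodness concerns $(\ell_{h-1},u_h)$. This is the balanced pair $(\ell_{h-1},u_{h-1})$ lowered by $\Delta_h$, so Lemma 8(b) applies.
- For odd $h$, goodness concerns $(\ell_h,u_{h-1})$. This is the balanced pair $(\ell_h,u_h)$ raised by $\Delta_h$. Lemma 8(a) applies at height $h-1$, and $1-q_h\le b(1-q_{h-1})$ by (3).

So the required lead fails in an isolated run with probability $O(h^{2C}2^{-h})$. Also $|\tau_h-\tau_{h-1}|\ge\beta$. Lemma 6 gives $\Pr(N(\varepsilon)\ge c_0b^d)\to1$ for all $\varepsilon\le\varepsilon_0:=\beta$, with $c_0$ depending only on $b$.

It remains to prove convergence. Let $X_h=N(\varepsilon)/b^h\in[0,1]$ for the game of height $h$. By (2), the first $N(\varepsilon)$ plays enter only nodes with $U-L>\varepsilon$. Hence, for $h\le d$, $X_d$ is at most the average of $b^{d-h}$ independent copies of $X_h$. It follows that $EX_h$ decreases to a limit $c\ge c_0$. By the law of large numbers,
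$$\limsup_{d\to\infty} E(X_d-c)^+\le EX_h-c\quad\text{for every }h.$$
Since $EX_d\ge c$, we get $E|X_d-c|\le2E(X_d-c)^+\to0$. ∎

### Proof of Theorem 2

Isolated runs are no longer available. We use instead the events of Lemma 5, which depend only on the lists. Write $\ell=\xi-x$ and $u=\xi+y$, with $x,y>0$ tending to $0$.

The event in Lemma 5(a) fails with probability
$$\xi+\frac{\lambda^2}{b}\big(y-(b-1)x\big)+o(x+y).\tag{4}$$

At a node of height 2, $U$ leads if $V<\ell$, which has probability $\varphi(\ell)$. By Lemma 5(b), it also leads on the disjoint event that all of the following hold:

1. Exactly one of the $b^2$ entries lies in $[\ell,u]$. It is the last entry of a list whose other $b-1$ entries are below $\ell$.
2. Each other list contains an entry above $u$. Let $S$ be the total number of entries in these lists that precede the first such entry of their list.
3. One of these $S$ entries exceeds the $b-1$ entries mentioned in condition 1.

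Conditionally on which entries lie below, in and above $[\ell,u]$, those below $\ell$ are exchangeable. So condition 3 has conditional probability $S/(b-1+S)$. In the limit, $S$ is a sum of $b-1$ independent copies of a variable $K$ with $\Pr(K=k)\propto\xi^k$ for $0\le k<b$. Put $\theta=E[S/(b-1+S)]$ under this law. The event has probability
$$(x+y)\big(b\xi^{b-1}(1-\xi^b)^{b-1}\theta+o(1)\big)=(x+y)\big(\lambda^2\theta/b+o(1)\big).$$
Thus $U$ leads on an event, determined by the lists, of probability
$$\xi+\frac{\lambda^2}{b}\big(\theta y-(b-\theta)x\big)+o(x+y).\tag{5}$$

We claim that for $b\ge5$,
$$\lambda^2>5/2\quad\text{and}\quad\theta>1/2.\tag{6}$$
Since $1+\lambda/b=1/\xi$, we have $\lambda(1+\lambda/b)^{b-1}=b$. The left side increases with $\lambda$. At $\lambda=1.6$ it is below $4.9$, $5.3$ and $5.6$ for $b=5,6,7$, and below $1.6e^{1.6}<8$ for every $b$. Hence $\lambda>1.6$.

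Next, $\xi>3/4$, so $K$ stochastically dominates the variable with weights $(3/4)^k$ on $\{0,\dots,4\}$. That variable has mean $m=1128/781>1.44$ and variance below $1.81$. The average $Z$ of $b-1\ge4$ independent copies has variance below $0.46$. Since $Z\ge0$,
$$\frac1{1+Z}\le\frac1{1+m}-\frac{Z-m}{(1+m)^2}+\frac{(Z-m)^2}{(1+m)^2}.$$
Therefore $1-\theta\le E[1/(1+Z)]<1/2.44+0.46/2.44^2<1/2$, proving (6).

For all sufficiently large $h$ define
$$\tau_h=\xi+(2/5)^{h/2}\quad(h\text{ even}),\qquad\tau_h=\xi-\frac{(2/5)^{(h-1)/2}}{2b-1}\quad(h\text{ odd}).$$
For even $h$, the pair defining goodness has $y=\frac25(2b-1)x<(b-1)x$. So (4) is at most $\xi-c(2/5)^{h/2}$ for some $c>0$. For odd $h$ it has $y=(2b-1)x$, so $\theta y-(b-\theta)x=b(2\theta-1)x$. After decreasing $c$, (5) is then at least $\xi+c(2/5)^{h/2}$.

Propagate these events upwards by the rules of Lemma 4. At a node of height $h$ we obtain an event that implies goodness and depends only on the lists below the node. Each pair of levels applies $\varphi$ to the probability in (4) or (5). A final odd level multiplies the failure probability by at most $b$.

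By (6), $\varphi$ multiplies the distance from $\xi$ by at least some $\mu>5/2$ in a fixed neighbourhood of $\xi$. The iterates leave this neighbourhood within
$$\frac h2\cdot\frac{\log(5/2)}{\log\mu}+O(1)$$
steps. The remaining $\Omega(h)$ iterations make the failure probability $e^{-\Omega(h)}$. None of these bounds depends on the tie-breaking rule, so Lemma 6 with $\varepsilon=0$ completes the proof. ∎

### Proof of Theorem 3

With arbitrary backups, information may travel upwards slowly, so we need leads with a margin. Say that $L$ *leads by $m$* at $z$ for $(\ell,u)$ if, whenever $U_t(z)\le u$, at least $m$ of the first $t$ plays pass through $z$ and begin with $L(z)\ge\ell$. Define leads of $U$ by $m$ symmetrically.

**Lemma 9.** *Let $m\ge2$. If $L$ leads by $m$ at some child of a max node, or at all children of a min node, then it leads by $m-2$ at that node. The symmetric statement holds for $U$.*

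*Proof.* Let $z$ be the node and suppose $U_t(z)\le u$. In either case there is a child $y$ with $U_t(y)\le u$ at which $L$ leads by $m$. So $m$ plays through $y$ began with $L(y)\ge\ell$. If $z$ is a max node, all of them began with $L(z)\ge\ell$.

Let $z$ be a min node. When $y$ was chosen in the first of these plays, all children of $z$ had $L\ge\ell$. In the second, $z$ was refreshed. The remaining $m-2$ therefore began with $L(z)\ge\ell$. ∎

Let $d\ge2$ be even. Put $M=6d+2$, and for $1\le j\le d$ put $\ell_j=j/(4d)$ and $u_j=1-\ell_j$. A *chain* is a path $z_1,\dots,z_{2d}$ followed by a leaf of cost $1/2$, where

- $z_{2j-1}$ is a max node with $M$ additional leaves of cost $\ell_j$;
- $z_{2j}$ is a min node with $M$ additional leaves of cost $u_j$.

Its shape is that of Rosenthal's centipede game [10]. Our game consists of a complete binary *top tree* of depth $d$ with a max root, in which each node of depth $d$ is the node $z_1$ of its own chain. It has $n=2^d(2dM+1)$ leaves, and every inner node has value $1/2$.

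If $U(z_{2j-1})\le u_j$, then all $M$ additional leaves of this node have been reached. Hence $L$ leads by $M-1$ there for $(\ell_j,u_j)$. The additional leaves of earlier min nodes cost more than $u_j$, so $L$ leads at them vacuously by any margin. Likewise, for $j<d$, $U$ leads by $M-1$ at $z_{2j}$ for $(\ell_{j+1},u_j)$, and vacuously at the additional leaves of earlier max nodes.

Every inner node has depth less than $3d$, and $M-1-6d=1$. By Lemma 9, at every node of the top tree and after every play,
$$U\le u_j\ \Rightarrow\ L\ge\ell_j\quad(j\le d),\qquad L\ge\ell_{j+1}\ \Rightarrow\ U\le u_j\quad(j<d).\tag{7}$$

After $N(1/4)$ plays the root has $U\le3/4=u_d$. Suppose that a max node of depth less than $d$ has $U\le u_j$, with $j\ge2$. By (1) and (7), its children have $U\le u_j$ and $L\ge\ell_j$. Its grandchildren then have $L\ge\ell_j$ and $U\le u_{j-1}$. Thus every chain has $U(z_1)\le u_{d/2}$.

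This inequality passes down the chain to $z_{d-1}$, because the additional leaves of the intervening min nodes cost more than $u_{d/2}$. So all additional leaves of $z_1,z_3,\dots,z_{d-1}$ have been reached, in every chain. There are $2^ddM/2\ge n/5$ of them, and moving to any of them loses the maximizer at least $1/4$. This proves (i).

All moves in the top tree are optimal. When the first move at each node of a binary tree of even depth $d$ is optimal, alpha-beta examines $2^{d/2+1}-1$ nodes of depth $d$ [6]. It therefore reads at most $2^{d/2+1}(2dM+1)=O(\sqrt n\log n)$ leaves. This proves (ii). ∎

### Earlier work

With full backups, Step 2 of Table 1 is the selection rule of optimistic minimax search. Buşoniu, Munos and Páll [3] bound the error of that method in terms of a problem-dependent branching factor. Weinstein, Littman and Goschin [12] and Huang [4] obtain rollout algorithms that prune at least as well as alpha-beta. The main difference is that their choices use a window inherited from the ancestors of a position, which myopic selection ignores. Loftin et al. [7] show by an example with simultaneous moves that optimistic players can explore outcomes irrelevant to the solution.

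To our knowledge, no earlier work determines the cost of the myopic rule on Pearl's trees. The recursion by $\varphi$ is his [8], where it describes values. Here it describes the order in which estimates cross thresholds, and Lemma 7 controls the error in that description.

## 4 Consequences for training by self-play

By Theorem 1, myopic self-play with full backups and local tie-breaking makes mistakes in $\Theta(n)$ plays of the random game, with high probability. Players who first follow alpha-beta and then play optimally make mistakes in at most $n^{\log_bR+o(1)}$ plays in expectation. For certification at a small fixed accuracy the gap is quadratic. The independent model has been criticized for failing to separate the classical search algorithms [2], but it does separate them from myopic play.

One would expect more planning between plays to speed up learning. The next result shows that the opposite can happen, and that the assumption of full backups cannot be removed from Theorem 1.

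**Proposition 10.** *In the random game with minimal backups and leftmost tie-breaking, $\Pr(N(0)\le\rho^d)\to1$ for every $\rho>\sqrt{bR}$.*

*Proof.* Call a node *solved* if $L=U$ there. We first show, by induction on the height, that after any play a node with $U<1$ is solved. This is clear for leaves. A max node obtains $U<1$ only when it is refreshed after all its children are solved. A min node $z$ first obtains $U<1$ in a play in which this happens to a child $y$. Then $L(y)=V(y)$ held before the play. Since $z$ was refreshed and $y$ was chosen, afterwards $L(z)=V(y)=U(z)$.

Fix $\ell\in(0,1)$. Call a node *open* if it is unsolved and has $L<\ell$. Let $C_z$ count the plays in the isolated run of $z$ that begin with $z$ open.

A play from an open min node either enters an open child or raises the node's $L$ to at least $\ell$. A play from an open max node either solves that node or enters its leftmost unsolved child. That child is open, and all its left siblings have value below $\ell$. With children $y_1,\dots,y_b$, we obtain
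$$C_z\le1+\sum_iC_{y_i}\qquad\text{at a min node},$$
$$C_z\le1+\sum_i\mathbf 1\{V(y_j)<\ell\text{ for all }j<i\}\,C_{y_i}\qquad\text{at a max node}.$$
By independence, $EC_{\rm root}$ is at most $d+1$ times a product of one factor per level. The factor is $b$ at a min level and $\sum_{j<b}(\varphi^i(\ell))^j$ at height $2i+1$.

Fix $\eta\in(0,1)$ and take $\ell=\varphi^{-\lfloor d/2\rfloor}(1-\eta)$. The inverse iterates $\varphi^{-k}(1-\eta)$ tend to $\xi$, so $EC_{\rm root}\le(bR)^{d/2+o(d)}$. With probability at least $(1-\eta)^b$ the root has value below $\ell$, and then $N(0)=C_{\rm root}$. Apply Markov's inequality and let $\eta\to0$. ∎

For $b=2$ and leftmost tie-breaking, minimal backups thus need at most $1.8^d$ plays with high probability, while full backups need $\Theta(2^d)$.

The lower bounds use costs with many possible values. If all costs are $0$ or $1$, then with full backups the myopic moves at an unsolved node are exactly the moves to unsolved children. Leftmost tie-breaking then reproduces the usual left-to-right search with cutoffs. Our results also do not contradict the experiments reported in [11], which concern a shallow game with three outcomes.

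We have not estimated the constants $c_0$ and $c_1$, and the values supplied by the proofs may be small. We do not know whether Theorem 2 holds for $b=2,3,4$, or what the exact growth rate is under minimal backups.

## References

1. A.G. Barto, S.J. Bradtke, and S.P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.
2. R. Boige, A. Boumaza, and B. Scherrer. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. arXiv:2506.21996, 2025.
3. L. Buşoniu, R. Munos, and E. Páll. An analysis of optimistic, best-first search for minimax sequential decision making. In *IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2014.
4. B. Huang. Pruning game tree by rollouts. In *AAAI Conference on Artificial Intelligence*, 2015.
5. R. Huang, M.M. Ajallooeian, Cs. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. In *Algorithmic Learning Theory*, 2017. arXiv:1706.05198.
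6. D.E. Knuth and R.W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6:293–326, 1975.
7. R. Loftin, A. Saha, S. Devlin, and K. Hofmann. Strategically efficient exploration in competitive multi-agent reinforcement learning. In *Uncertainty in Artificial Intelligence*, 2021. arXiv:2107.14698.
8. J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14:113–138, 1980.
9. J. Pearl. The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Communications of the ACM*, 25:559–564, 1982.
10. R.W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 25:92–100, 1981.
11. Cs. Szepesvári. Learning and exploitation do not conflict under minimax optimality. In *European Conference on Machine Learning*, 1997.
12. A. Weinstein, M.L. Littman, and S. Goschin. Rollout-based game-tree search outprunes traditional alpha-beta. In *European Workshop on Reinforcement Learning*, 2012.
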